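\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\PX}{\bbP_{\calX}}
\newcommand{\PO}{\bbP_{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ODF}{\mathrm{ODF}}

\title{Consistency of expected spectral clusterings:\\ a short proof without convergence rates}
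\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random measurement errors turn a spectral clustering into a random set, whose expectations can be estimated by Monte Carlo sampling. A theorem of D\"olz and Weygandt asserts the consistency of five such estimators. Its proof rests on a convergence rate for eigenfunctions which is uniform in the noise.

We give a proof which needs no rates and no spectral perturbation theory. Its tools are the Arzel\`a--Ascoli theorem and the strong law of large numbers, and it applies to all continuous positive similarity functions. Three of the five assertions follow as stated. The other two are false as stated, as we show by an example. For these we prove unconditional error bounds, which give the asserted limits once the missing non-degeneracy conditions are supplied.
\end{abstract}

\section{Introduction}

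\subsection{Motivation}
Spectral bi-clustering splits a data set according to the sign of an eigenvector of its graph Laplacian. When the data are noisy, one would like to know what the clusters look like on average. D\"olz and Weygandt \cite{DW2025} extend the eigenvector to the whole data space and average over $M$ independent perturbations of $n$ data points. Their main result \cite[Theorem~5.6]{DW2025} concerns Gaussian similarity functions. It states that the estimators of the mean eigenfunction, the coverage function, the oriented distance function (ODF) expectation, and the spectral expectation converge as $n,M\to\infty$, in any order. It also states that the estimated misclustering rate converges as $M\to\infty$. Our aim is an elementary and complete treatment of this theorem.

\subsection{Uniform rates versus pointwise limits}
The difficulty lies in the double limit. As $M$ grows, new perturbations enter the average, and for some of them $n$ data points may be too few. In \cite{DW2025} this is handled by an error bound $Cn^{-1/2}$ for the eigenfunctions, with one constant for almost all perturbations. The justification of this bound \cite[Corollary~5.5]{DW2025} is a reference to the empirical process estimates of \cite[Section~6]{VBB2008}, to the bound of \cite{Atk1967} for spectral projections, and to eigenvalue perturbation theory.

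No such uniformity is needed. The perturbations whose error still exceeds a given tolerance for some $n\geq N$ form a fixed event, and its probability is small when $N$ is large. By the law of large numbers, only a small fraction of the Monte Carlo samples falls into this event. It therefore suffices to prove convergence for each perturbation separately, and a compactness argument does this.

\subsection{Related work}
We know of no proof of the theorem other than the one in \cite{DW2025}, from which we take the model and the estimators. For unperturbed data, the convergence of the eigenfunctions is due to von Luxburg, Belkin, and Bousquet \cite[Theorem~15]{VBB2008}, who use Glivenko--Cantelli classes and the theory of compactly convergent operators. For smooth kernels, simplified proofs and finite sample bounds based on concentration in Hilbert spaces are given in \cite{RBD2010}, see also \cite{ZXS2023}. Our Lemma~\ref{lem:eig} is a deterministic form of the result of \cite{VBB2008}. Its compactness step is the classical idea behind collectively compact approximation \cite{Ans1971,Atk1967}, while the symmetry of the graph Laplacian lets us avoid resolvents and spectral projections.

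Passing to a supremum over the tail of a sequence before averaging, as we do in Lemma~\ref{lem:fatou}, is a device from ergodic theory due to Maker \cite{Mak1940} and Breiman \cite{Bre1957}. The convergence of level sets of approximated functions is studied in \cite{CGR2006,DP2020,Mol1998}. The ODF expectation was introduced in \cite{JS2010} and its empirical version was analyzed in \cite{JS2012}. Both non-degeneracy conditions below are familiar from this literature, see \cite[Theorem~3]{CGR2006} and \cite[Theorem~3.1]{JS2012}. None of these results is used as a black box.

\subsection{Contributions}
The ingredients are thus classical. What we add is the following.
\begin{enumerate}
\item We derive the consistency theorem from three short lemmas, each proved in full. The argument works on any compact metric space and does not need a Gaussian similarity function.
\item We show that the assertions of \cite[Theorem~5.6]{DW2025} on the coverage function and on the ODF expectation fail under the hypotheses given there, so that they cannot be proved verbatim.
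\item We replace these two assertions by error bounds which need no further hypothesis. The bounds vanish under conditions of the kind used tacitly in \cite{DW2025}.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:setting} describes the operators and the noise model, and Section~\ref{sec:estimators} the estimators. The theorem and its proof are in Section~\ref{sec:consistency}. Section~\ref{sec:examples} contains the counterexample, and Section~\ref{sec:conclusion} concludes.

\section{Spectral clustering on perturbed data sets}\label{sec:setting}

\subsection{Continuous spectral partitioning}
We treat finite and infinite data sets alike by letting the operators depend on a measure.

\begin{assumption}\label{ass:kernel}
The data space $\calX$ is a compact metric space. The similarity function $k\colon\calX\times\calX\to(0,\infty)$ is symmetric and continuous.
\end{assumption}

We write $\|\cdot\|$ for the maximum norm on $C(\calX)$. For a Borel probability measure $\mu$ on $\calX$ we set
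\[
d_\mu(x)=\int_\calX k(x,y)\dd\mu(y),
\qquad
h_\mu(x,y)=\frac{k(x,y)}{\sqrt{d_\mu(x)d_\mu(y)}},
\]
and define operators on $C(\calX)$ by
\[
\calT_\mu g(x)=\int_\calX h_\mu(x,y)g(y)\dd\mu(y),
\qquad
\calU_\mu=I-\calT_\mu.
\]
The kernel $h_\mu$ is continuous, symmetric, and bounded by $\kappa=\max k/\min k$. Hence $\calT_\mu$ is compact, has norm at most $\kappa$, and is symmetric for the scalar product of $L^2(\mu)$. If $\mu$ is the empirical measure of $n$ distinct points, then $\calU_\mu$ acts on $L^2(\mu)\cong\bbR^n$ as their normalized graph Laplacian.

\subsection{Modelling of uncertainties}
There are two sources of randomness, the data and the noise.

\begin{assumption}\label{ass:data}
The data points $x_1,x_2,\ldots\in\calX$ are iid with law $\PX$. The noise is a measurable map $\varepsilon\colon\calX\times\Omega\to\calX$, where $(\Omega,\Sigma,\PO)$ is a probability space. The Monte Carlo samples $\omega_1,\omega_2,\ldots$ are iid with law $\PO$ and independent of the data.
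\end{assumption}

For $\omega\in\Omega$, the perturbed data have the law and the empirical measures
\[
\mu(\omega)=\PX\circ\varepsilon(\cdot,\omega)^{-1},
\qquad
\mu_n(\omega)=\frac1n\sum_{i=1}^n\delta_{\varepsilon(x_i,\omega)}.
\]

\begin{assumption}\label{ass:gap}
There is an open set $W\subset\bbR$ such that, for almost every $\omega$, the spectrum of $\calU_{\mu(\omega)}$ meets the closure $\overline W$ in a single point $\lambda(\omega)$. This point is a simple eigenvalue and lies in $W\setminus\{1\}$.
\end{assumption}

\begin{remark}\label{rem:assumptions}
The hypotheses of \cite[Theorem~5.6]{DW2025} imply ours. There, $\calX\subset\bbR^d$ is compact, $k$ is Gaussian, and $\mu(\omega)$ has full support. Moreover, there are open sets $M_1,M_2\subset\mathbb C$ at positive distance such that $\calU_{\PX}$ and almost every $\calU_{\mu(\omega)}$ have one simple eigenvalue in $M_1$ and the rest of their spectrum in $M_2$. For $\calU_{\PX}$ this eigenvalue differs from $1$. We take $W=M_1\cap\bbR$ and only have to check that $\lambda(\omega)\neq1$. If $\calX$ is infinite, the compact operator $\calT_{\PX}$ is not invertible, so $1\in M_2$. If $\calX$ is finite, then $\calT_{\mu(\omega)}$ is invertible, because Gaussian kernel matrices are positive definite.
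\end{remark}

Let $f(\omega)$ be an eigenfunction of $\calU_{\mu(\omega)}$ for $\lambda(\omega)$, with its sign fixed by any gauge. Let $f_n(\omega)$ be any eigenfunction of $\calU_{\mu_n(\omega)}$ for an eigenvalue in $W$. If there is no such eigenvalue, $f_n(\omega)\in C(\calX)$ may be arbitrary. We scale so that $\|f(\omega)\|=\|f_n(\omega)\|=1$, see Remark~\ref{rem:scaling} for the $L^2$-scaling. Finally, let $a_n(\omega)\in\{\pm1\}$ be signs which minimize $\|a_n(\omega)f_n(\omega)-f(\omega)\|$ from some index on, which may depend on $\omega$ and on the data. This covers every choice of signs with $a_nf_n\to f$, and hence the one in \cite{DW2025}. As there, all choices are understood to be measurable in $\omega$ and the data, so that expectations make sense.

\section{Expectations and their Monte Carlo estimators}\label{sec:estimators}
For a function $g$ on $\Omega$ we write
\[
\bbE[g]=\int_\Omega g\dd\PO,
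\qquad
E_M[g]=\frac1M\sum_{m=1}^Mg(\omega_m).
\]
The data are held fixed in both. The random subsets of $\calX$ which we consider are
\[
A_n(\omega)=\{a_n(\omega)f_n(\omega)\geq0\},
\qquad
A(\omega)=\{f(\omega)\geq0\},
\qquad
A^+(\omega)=\{f(\omega)>0\}.
\]

\subsection{Data perspective}
The \emph{coverage function} $\bbE[\one_A]$ is estimated by $E_M[\one_{A_n}]$. Let $R_n(\omega)$ count the points among $x_1,\ldots,x_n$ on which $A_n(\omega)$ disagrees with the cluster computed from the unperturbed data. The \emph{expected misclustering rate} $\bbE[R_n]$ is estimated by $E_M[R_n]$.

\subsection{Cluster perspective}
The \emph{oriented distance function} of a set $C\subset\calX$ is
\[
b_C(x)=\dist(x,\calX\setminus C)-\dist(x,C),
\]
where $\dist(x,\emptyset)=\diam\calX$.\footnote{In \cite{DW2025} this value is $\infty$, and the mean of $b$ is required to be finite. The convention plays no role for eigenvalues other than $0$ and $1$. Their eigenfunctions are orthogonal to $\sqrt{d_\mu}$ in $L^2(\mu)$ and thus take both signs.} It is continuous in $x$, increasing in $C$, and bounded in modulus by $\diam\calX$. The \emph{ODF expectation}, the \emph{spectral expectation}, and their estimators are
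\begin{align*}
\bbE_{\ODF}[A]&=\{\bbE[b_A]\geq0\},
&E_{M,\ODF}[A_n]&=\{E_M[b_{A_n}]\geq0\},\\
\bbE_\sigma[A]&=\{\bbE[f]\geq0\},
&E_{M,\sigma}[A_n]&=\{E_M[a_nf_n]\geq0\}.
\end{align*}

\section{Consistency analysis}\label{sec:consistency}

\subsection{Consistency of spectral clustering}
This subsection is deterministic. We first show that the eigenfunction depends continuously on the measure.

\begin{lemma}\label{lem:eig}
Let Assumption~\ref{ass:kernel} hold, and let $\mu_n$ be finitely supported probability measures which converge weakly to $\mu$. Let $W\subset\bbR$ be open. Suppose that the spectrum of $\calU_\mu$ meets $\overline W$ only in a simple eigenvalue $\lambda\in W\setminus\{1\}$, with eigenfunction $f$, $\|f\|=1$. Then $\calU_{\mu_n}$ has an eigenvalue in $W$ for all large $n$. Any eigenpairs $(\lambda_n,f_n)$ of $\calU_{\mu_n}$ with $\lambda_n\in W$ and $\|f_n\|=1$ satisfy
\[
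\min_{a\in\{\pm1\}}\|af_n-f\|\to0.
\]
\end{lemma}

\begin{proof}
If $G_n\to G$ in $C(\calX\times\calX)$, then $\int G_n(\cdot,y)\dd\mu_n(y)\to\int G(\cdot,y)\dd\mu(y)$ uniformly. Indeed, we may replace $G_n$ by $G$, and the resulting functions are equicontinuous and converge pointwise. Taking $G_n=k$ shows that $d_{\mu_n}\to d_\mu$, and hence $h_{\mu_n}\to h_\mu$, uniformly. Taking $G_n(x,y)=h_{\mu_n}(x,y)g_n(y)$ then shows that
\begin{equation}\label{eq:cont}
g_n\to g\ \text{ in }C(\calX)
\quad\Longrightarrow\quad
\calU_{\mu_n}g_n\to\calU_\mu g\ \text{ in }C(\calX).
\end{equation}

\emph{Existence.} We have $\|f\|_{L^2(\mu_n)}\to\|f\|_{L^2(\mu)}$, and the limit is positive because $\calT_\mu f=(1-\lambda)f\neq0$. On the finite-dimensional space $L^2(\mu_n)$ the operator $\calU_{\mu_n}$ is symmetric. It therefore has an eigenpair $(\theta_n,v_n)$ with
\[
|\theta_n-\lambda|\leq\frac{\|\calU_{\mu_n}f-\lambda f\|_{L^2(\mu_n)}}{\|f\|_{L^2(\mu_n)}},
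\]
and the right-hand side tends to zero by \eqref{eq:cont}. For large $n$ we thus have $\theta_n\in W\setminus\{1\}$, and $(1-\theta_n)^{-1}\calT_{\mu_n}v_n$ extends $v_n$ to an eigenfunction in $C(\calX)$.

\emph{Convergence.} The $\lambda_n$ are bounded by $1+\kappa$, and we claim that the $f_n$ are equicontinuous. This is trivial if $\calX$ is finite. Otherwise the compact operator $\calT_\mu$ is not invertible, so $1$ lies in the spectrum of $\calU_\mu$ and hence not in $\overline W$. The identity $(1-\lambda_n)f_n=\calT_{\mu_n}f_n$ then gives
\[
|f_n(x)-f_n(x')|\leq\frac{\max_y|h_{\mu_n}(x,y)-h_{\mu_n}(x',y)|}{\dist(1,W)},
\]
and the claim follows since $h_{\mu_n}$ converges uniformly. By the Arzel\`a--Ascoli theorem, every subsequence of $(\lambda_n,f_n)$ has an accumulation point $(\theta,g)$. It satisfies $\theta\in\overline W$, $\|g\|=1$, and, by \eqref{eq:cont}, $\calU_\mu g=\theta g$. Hence $\theta=\lambda$ and $g=\pm f$.
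\end{proof}

The oriented distance function of a cluster need not depend continuously on the eigenfunction, but it is semicontinuous.

\begin{lemma}\label{lem:odf}
If $g_n\to g$ in $C(\calX)$, then at every $x\in\calX$
\[
b_{\{g>0\}}\leq\liminf_{n\to\infty}b_{\{g_n>0\}}\leq\limsup_{n\to\infty}b_{\{g_n\geq0\}}\leq b_{\{g\geq0\}}.
\]
\end{lemma}

\begin{proof}
Every point of $\{g<0\}$ eventually lies in $\{g_n<0\}$, and every accumulation point of points $y_n\in\{g_n\geq0\}$ lies in $\{g\geq0\}$. As $\calX$ is compact, it follows that
\begin{align*}
\limsup_{n\to\infty}\dist(x,\{g_n<0\})&\leq\dist(x,\{g<0\}),\\
\liminf_{n\to\infty}\dist(x,\{g_n\geq0\})&\geq\dist(x,\{g\geq0\}).
\end{align*}
Subtracting gives the last inequality of the lemma. The first is the last one applied to $-g_n$, since $b_{\calX\setminus C}=-b_C$. The middle one is monotonicity.
\end{proof}

In particular, $b_{\{g>0\}}(x)$ and $b_{\{g\geq0\}}(x)$ are Borel in $g$ and continuous in $x$, and so they are jointly measurable.

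\subsection{Consistency of Monte Carlo estimators}
We use the strong law of large numbers in its textbook form \cite[Corollary~7.10]{LT1991}: if $g$ is a bounded measurable map from $\Omega$ into a separable Banach space, then $E_M[g]\to\bbE[g]$ in norm almost surely. For a double sequence we set
\[
\limsup_{n,M\to\infty}e_{n,M}=\lim_{N\to\infty}\ \sup_{n,M\geq N}e_{n,M},
\]
and we define the lower limit likewise. The following version of Fatou's lemma takes the place of all convergence rates.

\begin{lemma}\label{lem:fatou}
Let $g_n\colon\Omega\to\bbR$ be measurable and uniformly bounded. Then, almost surely,
\[
\bbE\Big[\liminf_{n\to\infty}g_n\Big]
\leq\liminf_{n,M\to\infty}E_M[g_n]
\leq\limsup_{n,M\to\infty}E_M[g_n]
\leq\bbE\Big[\limsup_{n\to\infty}g_n\Big].
\]
\end{lemma}

\begin{proof}
Put $G_N=\sup_{n\geq N}g_n$. By the strong law we have almost surely, for all $N$,
\[
\limsup_{n,M\to\infty}E_M[g_n]\leq\lim_{M\to\infty}E_M[G_N]=\bbE[G_N].
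\]
The right-hand side tends to $\bbE[\limsup_ng_n]$ by dominated convergence. For the lower bound, replace $g_n$ by $-g_n$.
\end{proof}

\subsection{Consistency of Monte Carlo estimators for spectral clustering}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:kernel}, \ref{ass:data}, and~\ref{ass:gap} hold. Then, almost surely with respect to the data and the Monte Carlo samples,
\begin{align}
\lim_{n,M\to\infty}\big\|E_M[a_nf_n]-\bbE[f]\big\|&=0,\label{eq:ef}\\
\limsup_{n,M\to\infty}\big\|E_M[\one_{A_n}]-\bbE[\one_A]\big\|_{L^1(\PX)}&\leq\bbE\big[\PX(f=0)\big],\label{eq:cov}\\
\limsup_{n,M\to\infty}\PX\big(E_{M,\ODF}[A_n]\,\triangle\,\bbE_{\ODF}[A]\big)&\leq\PX\big(\bbE[b_{A^+}]\leq0\leq\bbE[b_A]\big),\label{eq:odf}\\
\limsup_{n,M\to\infty}\PX\big(E_{M,\sigma}[A_n]\,\triangle\,\bbE_\sigma[A]\big)&\leq\PX\big(\bbE[f]=0\big),\label{eq:spec}\\
\lim_{M\to\infty}E_M[R_n]&=\bbE[R_n]\quad\text{for every }n.\label{eq:mis}
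\end{align}
For almost all data, \eqref{eq:cov} also holds in the norm of $L^1(\PO^{\otimes\bbN}\otimes\PX)$, which integrates over the Monte Carlo samples as well. In \eqref{eq:ef}--\eqref{eq:spec} the limits may also be taken one after the other, in either order, with the inner one read as an upper limit.
\end{theorem}

\begin{remark}\label{rem:compare}
We compare this with \cite[Theorem~5.6]{DW2025}, whose setting is covered by Remark~\ref{rem:assumptions}. That theorem assumes $\PX(\bbE[b_A]=0)=0$ for the ODF expectation and $\PX(\bbE[f]=0)=0$ for the spectral expectation.\footnote{These hypotheses are printed with $\PO$ in \cite{DW2025}. Since they concern subsets of $\calX$, we read $\PX$.} Thus \eqref{eq:ef}, \eqref{eq:spec}, and \eqref{eq:mis} contain three of its assertions as they stand. The other two assertions are false in general by Proposition~\ref{prop:counter}, and we recover them as follows.
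\begin{enumerate}
\item The bound in \eqref{eq:cov} is zero if, for almost every $\omega$,
\begin{equation}\label{eq:null}
\PX\big(f(\omega)=0\big)=0.
\end{equation}
The proof in \cite{DW2025} uses exactly this condition when it lets the measure of $\{|f|\leq Cn^{-1/2}\}$ tend to zero.
\item The bound in \eqref{eq:odf} equals $\PX(\bbE[b_A]=0)$, which is assumed to vanish in \cite{DW2025}, if for almost every $\omega$
\begin{equation}\label{eq:cross}
f(\omega)\text{ takes both signs in every neighbourhood of each of its zeros.}
\end{equation}
Indeed, $A^+$ and $A$ then have the same closure, as do their complements, so that $b_{A^+}=b_A$. The proof in \cite{DW2025} needs a condition of this kind when it passes from uniform convergence of functions to convergence of the oriented distance functions of their level sets.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
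For fixed $\omega$, the points $\varepsilon(x_i,\omega)$ are iid with law $\mu(\omega)$. Applying the strong law to a countable dense subset of $C(\calX)$, as in \cite{Var1958}, shows that $\mu_n(\omega)\to\mu(\omega)$ weakly for almost all data. By Lemma~\ref{lem:eig} and Fubini's theorem, almost every data sequence therefore satisfies
\begin{equation}\label{eq:pointwise}
\|a_n(\omega)f_n(\omega)-f(\omega)\|\to0\qquad\text{for almost every }\omega.
\end{equation}
We fix such a sequence. By independence, the $\omega_m$ are still iid with law $\PO$.

\begin{description}
\item[Equation \eqref{eq:ef}:]
We have
\[
\big\|E_M[a_nf_n]-\bbE[f]\big\|\leq E_M\big[\|a_nf_n-f\|\big]+\big\|E_M[f]-\bbE[f]\big\|.
\]
Almost surely, the first term tends to zero by \eqref{eq:pointwise} and Lemma~\ref{lem:fatou}, and the second by the strong law in $C(\calX)$.

\item[Equation \eqref{eq:cov}:]
Fix $x\in\calX$. By \eqref{eq:pointwise}, the lower and upper limits of $\one_{A_n}(x)$ lie between $\one_{A^+}(x)$ and $\one_A(x)$ for almost every $\omega$. Lemma~\ref{lem:fatou} gives, almost surely,
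\[
\limsup_{n,M\to\infty}\big|E_M[\one_{A_n}](x)-\bbE[\one_A](x)\big|
\leq\bbE[\one_A-\one_{A^+}](x)=\PO\big(f(\cdot)(x)=0\big).
\]
By Fubini's theorem, almost surely this holds for $\PX$-almost every $x$. We integrate over $x$, applying dominated convergence to the suprema over $n,M\geq N$, and obtain \eqref{eq:cov}. Integrating over the Monte Carlo samples as well gives the version in $L^1(\PO^{\otimes\bbN}\otimes\PX)$.

\item[Equation \eqref{eq:odf}:]
Fix $x\in\calX$. By \eqref{eq:pointwise} and Lemmas~\ref{lem:odf} and~\ref{lem:fatou}, almost surely,
\[
\bbE[b_{A^+}](x)\leq\liminf_{n,M\to\infty}E_M[b_{A_n}](x)\leq\limsup_{n,M\to\infty}E_M[b_{A_n}](x)\leq\bbE[b_A](x).
\]
If $\bbE[b_{A^+}](x)>0$, then for large $n$ and $M$ the point $x$ lies in both $E_{M,\ODF}[A_n]$ and $\bbE_{\ODF}[A]$. If $\bbE[b_A](x)<0$, it lies in neither. In both cases the indicator of the symmetric difference tends to zero at $x$, and we integrate over $x$ as before.

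\item[Equation \eqref{eq:spec}:]
If $\bbE[f](x)\neq0$, then by \eqref{eq:ef} the number $E_M[a_nf_n](x)$ has the same sign for large $n$ and $M$. We integrate over $x$ once more.

\item[Equation \eqref{eq:mis}:]
This is the strong law for $R_n$, which takes values in $\{0,\ldots,n\}$.
\end{description}
Finally, both iterated upper limits of a double sequence are at most its joint upper limit. This proves the statement on the order of the limits.
\end{proof}

\begin{remark}\label{rem:scaling}
The statement in \cite{DW2025} does not fix a scaling of the eigenfunctions. Our proof uses only \eqref{eq:pointwise} and a uniform bound. Both persist if the eigenfunctions are normalized in $L^2(\mu(\omega))$ and $L^2(\mu_n(\omega))$, provided that $1\notin\overline W$, which is automatic for infinite $\calX$. Indeed, the normalizing factors converge by \eqref{eq:pointwise} and weak convergence, and the eigenvalue equation bounds the maximum norms by $\kappa/\dist(1,W)$.
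\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Data with a density}
Let $\calX\subset\bbR^d$, let $k$ be Gaussian, and let $\PX$ have a Lebesgue density. By the eigenvalue equation, $\sqrt{d_{\mu(\omega)}}f(\omega)$ is the restriction to $\calX$ of the convolution of a Gaussian with a compactly supported signed measure. This convolution is real analytic on $\bbR^d$ and not identically zero, and the zero set of such a function is a Lebesgue null set \cite{Mit2020}. Hence \eqref{eq:null} holds automatically, and the coverage function is estimated consistently.

\subsection{Three parallel segments}
The right-hand sides of \eqref{eq:cov} and \eqref{eq:odf} cannot be replaced by zero under the hypotheses of \cite{DW2025}. This is so even without noise and with almost surely distinct data points.

\begin{proposition}\label{prop:counter}
Let $\PX$ be uniform on $\calX=\{-1,0,1\}\times[0,1]\subset\bbR^2$, let $k(x,y)=2^{-|x-y|^2}$, and let $\varepsilon(x,\omega)=x$. The second smallest eigenvalue of $\calU_{\PX}$ is $2/5$. For either sign of its eigenfunction $f$, the assumptions of \cite[Theorem~5.6]{DW2025} hold and $\PX(\bbE[b_A]=0)=0$. For at least one sign, however, neither the coverage error nor the ODF error tends to zero almost surely.
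\end{proposition}

\begin{proof}
Write $x=(s,t)$. The measure and the kernel are products, so $\calT_{\PX}=\calT_1\otimes\calT_2$ on $L^2(\PX)$. Conjugation with the square root of its degree function turns $\calT_1$ into the matrix
\[
\begin{pmatrix}
16/25&8/25&1/25\\
1/4&1/2&1/4\\
1/25&8/25&16/25
\end{pmatrix}.
\]
Its eigenvalues are $1$, $3/5$, and $9/50$, and $(-1,0,1)^\top$ is an eigenvector for $3/5$. In the same way, $\calT_2$ turns into a Markov operator on $[0,1]$ whose transition density is at least $1/2$. This operator shrinks the oscillation $\max g-\min g$ of a function at least by half. So its eigenvalue $1$ is simple, and all others have modulus at most $1/2$.

Consequently, $1$ and $3/5$ are the two largest eigenvalues of $\calT_{\PX}$, and both are simple. The same is true on $C(\calX)$, since eigenfunctions for nonzero eigenvalues are continuous. The assumptions recalled in Remark~\ref{rem:assumptions} thus hold with $M_1=\{|z-2/5|<1/40\}$ and $M_2=\{|z-2/5|>1/20\}$, and
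\[
f(s,t)=c\,s\sqrt{d_{\PX}(s,t)},\qquad c\neq0.
\]
For either sign of $c$, the set $A$ consists of two of the three segments. Hence $\PX(A)=2/3$ and $|b_A|\geq1$ on $\calX$. Nothing depends on $\omega$, and $\{b_C\geq0\}=C$ for closed $C$. The coverage error and the ODF error therefore both equal $\PX(A_n\triangle A)$.

Almost surely, the data points $x_i=(s_i,t_i)$ have distinct $t_i$, and $f_n$ is an eigenfunction for an eigenvalue in $M_1$ once $n$ is large. Then $\sqrt{d_{\mu_n}}f_n$ is a nontrivial linear combination of the functions $k(\cdot,x_i)$. On each segment it has the form $2^{-t^2}\sum_{i=1}^n\gamma_i4^{t_it}$ with $\gamma\neq0$, and so it has finitely many zeros. It follows that
\[
\PX(a_nf_n\geq0)+\PX(-a_nf_n\geq0)=1.
\]
Replacing $f$ by $-f$ replaces $a_n$ by $-a_n$ for large $n$. If $\PX(A_n\triangle A)$ tended to zero almost surely for both signs, the left-hand side would tend to $4/3$, a contradiction.
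\end{proof}

\section{Conclusion}\label{sec:conclusion}
The consistency of expected spectral clusterings comes down to two facts. The eigenfunction depends continuously on the data distribution, and Monte Carlo averages obey Fatou's lemma. Together they give three assertions of \cite[Theorem~5.6]{DW2025} under weaker hypotheses, and the remaining two in a corrected form. Some correction is unavoidable by Proposition~\ref{prop:counter}, although we do not claim that \eqref{eq:null} and \eqref{eq:cross} are necessary in every instance. The argument yields no rate of convergence. In return, it uses the data only through the weak convergence of $\mu_n(\omega)$, so it also applies when $o(n)$ points are lost or added.

\end{document}
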